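# Constrained Distributed Facility Location Problems with Max-Variant Cost in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with private locations in a metric space are split into groups, $q$ facilities must be placed at a given multiset of candidate locations, and each agent pays her distance to the farthest facility. For two facilities on the line, deterministic strategyproof distributed mechanisms achieve constant distortion. We ask which candidate sets allow this beyond the line, for any $q$.

Let $\lambda$ be the smallest factor within which two fixed placements can serve every point of the space. Suppose that the candidates are distinct and that every ranking of them is induced by some point. We prove that the optimal deterministic distortion lies between $(\lambda-1)/2$ and $\lambda+10$ under each of the four standard objectives. A majority vote between two placements is therefore nearly optimal on every such candidate set. The proof rests on a Gibbard–Satterthwaite-type theorem for committees judged only by their worst member. It also yields a sharp threshold: fewer than $3q$ candidates always allow distortion $13$, while with $3q$ or more the worst-case ratio for the average cost of $n$ agents is exactly $2n-1$.

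The answer changes when each of $\kappa$ sites can host all $q\ge2$ facilities. Under the Average-of-Average cost, finite distortion can then be guaranteed by a strategyproof distributed mechanism if and only if $\kappa\le q$, and the impossibility holds in the Euclidean plane. For $\kappa=q+1$, a centralized strategyproof mechanism still achieves $2\kappa-1$, which is optimal in the worst case.

**Keywords:** Mechanism design without money · Facility location · Strategyproof · Distributed · Distortion

## 1 Introduction

A planner who places facilities according to reported locations must make honest reporting a dominant strategy. Procaccia and Tennenholtz [20] proposed measuring the efficiency lost to this requirement. A second loss arises when decisions are made in two levels, so that the planner sees only the representatives chosen by each group [9].

Xu, Liu and Fang [23] studied both losses for two facilities restricted to candidate locations on a line. In their model an agent needs both facilities and pays her distance to the farther one (the max-variant cost). They obtained constant distortion with quantile mechanisms, and asked about more facilities and more general metric spaces.

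For one facility, the Gibbard–Satterthwaite theorem [12, 21] gives the answer: three candidates that can be ranked in every order force a dictator. That theorem does not apply to several facilities with max-variant cost. Agents are indifferent among all placements with the same farthest facility, and a mechanism can exploit this by spreading the facilities over competing locations. We show that spreading helps very little when the candidates are distinct, but can make the distortion finite when facilities may share a site.

### 1.1 Our Results

All mechanisms in this paper are deterministic. A candidate set is *rich* if every strict ranking of its locations is the order of distances from some point of the space. Affinely independent points in a Euclidean space are an example.

Our main result determines the optimal distortion of **each** rich set of distinct candidates, up to a factor $2$ and an additive constant (Theorems 1 and 3). It is governed by the parameter $\lambda$, defined in Section 2. For three of the four objectives the lower bound also covers mechanisms that are not distributed. On these candidate sets, distributing the decision therefore costs little.

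When facilities may share sites, distributing the decision can have unbounded cost. Take two facilities and three suitable sites in the plane, under the Average-of-Average cost. A strategyproof centralized mechanism achieves $5$, and a manipulable distributed mechanism achieves $17$. Every mechanism that is both strategyproof and distributed has infinite distortion.

Table 1 collects the bounds. Here $m$ is the number of candidates, and "shared" means that each of $\kappa$ sites can host all $q$ facilities.

**Table 1.** Distortion of strategyproof mechanisms. In rows marked "rich", the bounds hold for each candidate set. The other lower bounds are worst cases over metric spaces and candidate sets.

| Candidates | Mechanisms | Objective | Upper bound | Lower bound |
|---|---|---|---|---|
| distinct, rich | distributed | all four | $\lambda+10$ | $(\lambda-1)/2$ |
| distinct, rich | general | AoA, MoA, AoM | $\lambda+10$ | $(\lambda-1)/2$ |
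| $m<3q$ | distributed | all four | $13$ | – |
| $m\ge 3q$ | general | average cost | $2n-1$ | $2n-1$ |
| shared, $2\le\kappa\le q$ | distributed | AoA | $2\kappa^2-1$ | $2\kappa-1$ |
| shared, $2\le\kappa\le q$ | distributed | MoA, AoM | $2\kappa+1$ | $2\kappa-1$ |
| shared, $\kappa>q\ge2$ | distributed | AoA, AoM | – | $\infty$ (in the plane) |
| shared, $2\le\kappa\le q+1$ | general | AoA | $2\kappa-1$ | $2\kappa-1$ |
| shared, rich, $\kappa\ge(q+1)(q+2)$ | general | AoA, MoA, AoM | – | $\infty$ |

### 1.2 Related work

Feldman et al. [7] studied one facility with candidate locations. Schummer and Vohra [22] showed that cycles in a network lead to dictatorship. Three further lines of work are closest to ours.

**Heterogeneous facility location.** Zhao et al. [25] and Lotfi and Voudouris [17] considered the max-variant cost with candidates on a line. Gruszecki and Anshelevich [13] obtained ratio $3$ on the line for any number of facilities. They restricted private locations to the line because of the single-facility impossibilities. For the sum-variant cost and two facilities, Kanellopoulos and Voudouris [16] proved a tight worst-case ratio of $2n-1$ in general metric spaces, using the Gibbard–Satterthwaite theorem.

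**Distributed facility location.** Tight bounds for one facility on the line appear in [8, 10], and the four objectives come from Anshelevich et al. [1]. Xu et al. [24] improved several bounds of [23], lowering the Average-of-Average upper bound to $7$. Deligkas et al. [5] treated several facilities placed at agents' locations, also on the line.

**Strategyproof choice of sets.** An agent with max-variant cost is a *pessimist* in the sense of Duggan and Schwartz [6]. Their impossibility assumes that neither optimists nor pessimists can manipulate, as does that of Ianovski and Wilson [15] for committees of size two. Özyurt and Sanver [18] studied fixed-size committees under finer preferences over sets. Our Theorem 2 uses pessimists only. Its proof adapts the classical device of splitting a minimal coalition [2]. Our quota mechanisms are threshold versions of the omninomination rule [11]; see [3] for related rules. A threshold caused by three disjoint clusters also appears in the non-strategic committee model of Caragiannis et al. [4].

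## 2 Preliminaries

Fix a metric space $(X,\delta)$, a multiset $A$ of $m$ candidate locations in $X$, and a number $q\le m$ of facilities. The distinct points of $A$ are called *sites*, and $C$ is the set of sites. A *placement* is a tuple $\mathbf w=(w_1,\dots,w_q)$ whose entries form a sub-multiset of $A$. In set relations we identify a placement with the set of sites it uses.

An instance consists of agents $N=\{1,\dots,n\}$ with locations $x_i\in X$, partitioned into $k$ groups $N_d$ of sizes $n_d$. We write
$$c(x,\mathbf w)=\max_j\delta(x,w_j),\qquad r(x)=\min_{\mathbf w}c(x,\mathbf w).$$
The triangle inequality gives, for all points $x,y$ and placements $\mathbf w,\mathbf o$,
$$c(x,\mathbf w)\le c(x,\mathbf o)+c(y,\mathbf o)+c(y,\mathbf w).\tag{1}$$

**Distributed Mechanism.** A *general* mechanism is any map from instances to placements. A *distributed* mechanism has two steps.

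- Step 1. A fixed function maps the multiset of reports of each group to a placement, the *representatives* of the group.
- Step 2. A fixed function maps the multiset of these $k$ placements to a placement drawn, with multiplicity, from the pooled representatives.

*Remark 1.* This formalizes properties (P1)–(P3) of [23]. The names of agents and groups are not used, and copies of a site are indistinguishable. With one group, the output is a permutation of its representatives.

**Social Objectives.** The Average-of-Average cost is
$$\mathrm{AoA}(\mathbf w)=\frac1k\sum_d\frac1{n_d}\sum_{i\in N_d}c(x_i,\mathbf w).$$
Replacing the outer average, the inner average or both by a maximum gives the Max-of-Average (MoA), Average-of-Max (AoM) and Max-of-Max (MoM) costs. With one group, AoA and MoA equal the *average cost* $\frac1n\sum_ic(x_i,\mathbf w)$. So does AoM with singleton groups. Lower bounds for the average cost thus apply to all three.

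**Strategyproofness.** A mechanism is strategyproof if no agent can lower her cost by changing her own report, whatever the others report.

**Distortion.** A mechanism has distortion at most $\rho$ if its objective value is at most $\rho\cdot\mathrm{OPT}$ on every instance.

**Notations.** Let $\lambda\ge1$ be the least number for which there are placements $\mathbf u,\mathbf v$ with
$$\min\{c(x,\mathbf u),c(x,\mathbf v)\}\le\lambda\, r(x)\quad\text{for all }x\in X,\tag{2}$$
and let $\lambda=\infty$ if there is no such number.

The candidate set is *rich* if every strict ranking $R$ of $C$ is the order of increasing distance from some point $p(R)\in X$. Affinely independent sites in a Euclidean space are rich. Indeed, the differences $\|x-a\|^2-\|x-a_0\|^2$, for $a\ne a_0$, are affine in $x$ with linearly independent gradients, so they can take any values.

A point or a ranking *favours* $Z\subseteq C$ if it puts every site of $Z$ strictly before every other site. We write $\langle Z,Z'\rangle$ for a ranking that favours both $Z$ and $Z\cup Z'$. Every strategyproof mechanism has the following property.

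> (★) If the output is contained in $Z$ and one agent changes to a report that favours $Z$, then the output is still contained in $Z$.

Otherwise an agent located at the new report would gain by submitting the old one.

A *rule* is a map from profiles of $n$ rankings to nonempty subsets of $C$ that satisfies (★). On a rich candidate set, a strategyproof mechanism induces a rule: fix the agents and the groups, and replace each ranking $R$ by $p(R)$.

**Lemma 1.** *The following hold for strategyproof mechanisms and for rules.*

*(a) Let $Z_0\subseteq\dots\subseteq Z_\ell$, and let the output be contained in $Z_0$. If some agents change their reports, each to one that favours some $Z_j$, then the new output is contained in $Z_\ell$.*

*(b) If some agents favour $Z$ and the output is not contained in $Z$, then no change of their reports makes it contained in $Z$.*

*Proof.* For (a), make the changes in increasing order of $j$ and apply (★). For (b), apply (a) to the reverse change. ∎

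A set $Z$ is *available* if some output is contained in it. In that case the output is contained in $Z$ whenever all agents favour $Z$. A coalition $S$ *blocks* $Z$ if, at some profile where all agents outside $S$ favour $Z$, the output is not contained in $Z$. It *forces* a site if it has rankings that put this site in the output whatever the others report.

## 3 Distinct candidate locations

The upper bound comes from a two-level vote and holds for every multiset $A$. Suppose that $\lambda$ is finite, and let $\mathbf u,\mathbf v$ satisfy (2). An agent *supports* $\mathbf u$ if it costs her at most as much as $\mathbf v$, and supports $\mathbf v$ otherwise.

**Two-Placement Majority Mechanism**

- Step 1. A group is represented by $\mathbf u$ if at least half of its members support $\mathbf u$, and by $\mathbf v$ otherwise.
- Step 2. Output $\mathbf u$ if it represents at least half of the groups, and $\mathbf v$ otherwise.

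**Theorem 1.** *The Two-Placement Majority mechanism is strategyproof. Its distortion is at most $\lambda+10$ for AoA, $\lambda+6$ for MoA and AoM, and $\lambda+4$ for MoM.*

*Proof.* A misreport can only withdraw support from the agent's preferred placement, so it cannot help her.

Let $\mathbf w$ be the output and $\mathbf o$ an optimal placement. Some agent location $x^*$ has $c(x^*,\mathbf o)\le\mathrm{OPT}$. By (2), some $\mathbf w'\in\{\mathbf u,\mathbf v\}$ has $c(x^*,\mathbf w')\le\lambda\,\mathrm{OPT}$. Let $y$ be the location of a supporter of $\mathbf w$ with the least cost under $\mathbf o$. By (1),
$$c(y,\mathbf w)\le c(y,\mathbf w')\le c(y,\mathbf o)+(\lambda+1)\mathrm{OPT}.$$
Applying (1) again, every agent $i$ has
$$c(x_i,\mathbf w)\le c(x_i,\mathbf o)+2c(y,\mathbf o)+(\lambda+1)\mathrm{OPT}.$$
The objective value is therefore at most $(\lambda+2)\mathrm{OPT}+2c(y,\mathbf o)$.

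In at least half of the groups, at least half of the members support $\mathbf w$. Hence $c(y,\mathbf o)$ is at most $4\,\mathrm{OPT}$ for AoA, $2\,\mathrm{OPT}$ for MoA and AoM, and $\mathrm{OPT}$ for MoM. ∎

For the lower bound, call a rule a *$q$-rule* if all its outputs have exactly $q$ elements. Distinct candidates give rules of this kind. The fixed size lets a blocking coalition force particular sites.

**Lemma 2.** *In a $q$-rule, let $S$ block an available set $Z$. Consider the outputs $Y$ of profiles where all agents outside $S$ favour $Z$, and let $E$ be inclusion-minimal among the nonempty sets $Y\setminus Z$. Then $S$ has rankings for which the part of the output outside $Z$ equals $E$ whenever the others favour $Z$. These rankings force every site of $E$.*

*Proof.* Take such a profile whose output $Y$ has $Y\setminus Z=E$, and let $S$ change to $\langle Y,Z\rangle$. The new output is contained in $Y$ and has $q$ elements, so it equals $Y$.

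Keep these rankings, and let the others submit any rankings that favour $Z$. The output is not contained in $Z$, by Lemma 1(b). It is contained in $Z\cup E$, by Lemma 1(a) and the availability of $Z$. By minimality, its part outside $Z$ is $E$.

For $a\in E$, this holds in particular when the others favour $Z$ and rank $a$ last. Lemma 1(b), applied to $C\setminus\{a\}$, shows that $a$ is forced. ∎

Consequently, if $S$ blocks an available set $Z$ with output $Y$, then $S$ forces a site of $Y\setminus Z$.

**Theorem 2.** *Let a $q$-rule, $q\ge1$, have three pairwise disjoint available sets $Z_1,Z_2,Z_3$.*

*(a) Some single agent blocks one of these sets.*

*(b) If $n$ is large enough in terms of $q$, the rule is not anonymous.*

*Proof.* We prove (a) here and (b) in the appendix.

The coalition $N$ blocks $Z_1$, since $Z_2$ is available. Let $S$ be a smallest coalition that blocks one of the three sets, say $Z_1$. It is nonempty. Suppose that $|S|\ge2$, and split $S$ into nonempty parts $S_1,S_2$. Neither part blocks any of the three sets.

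Take $E$ from Lemma 2 for $S$ and $Z_1$. As $Z_2$ and $Z_3$ are disjoint, we may assume $E\not\subseteq Z_2$. Let $S$ use the rankings of Lemma 2, and let all other agents report $\langle Z_1,Z_2\rangle$. The output $Y$ satisfies $Y\setminus Z_1=E$.

Now change $S_1$ to $\langle Y,Z_1\rangle$ and $S_2$ to $\langle Z_2,Y\rangle$. Lemma 1(a) gives three inclusions for the new output $Y'$.

1. $Y'\subseteq Y\cup Z_2$. The previous output was $Y$, the part $S_1$ favours $Y$, and $S_2$ favours $Y\cup Z_2$.
2. $Y'\subseteq Z_1\cup Y$. The part $S_2$ does not block $Z_1$, the agents outside $S$ favour $Z_1$, and $S_1$ favours $Z_1\cup Y$.
3. $Y'\subseteq Z_1\cup Z_2$. The part $S_1$ does not block $Z_2$, the part $S_2$ favours $Z_2$, and the agents outside $S$ favour $Z_1\cup Z_2$.

The last two inclusions give $Y'\setminus Z_1\subseteq E\cap Z_2\subsetneq E$. By the minimality of $E$, we get $Y'\subseteq Z_1$. The first inclusion now gives $Y'\subseteq Y\cap Z_1$. This set has $q-|E|<q$ elements, a contradiction. ∎

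**Theorem 3.** *Let the candidates be distinct and rich. Every strategyproof mechanism has distortion at least $(\lambda-1)/2$ for AoA, MoA and AoM. Every strategyproof distributed mechanism has distortion at least $(\lambda-1)/2$ for MoM as well.*

*Proof.* Let the distortion be $\rho<\infty$, and put
$$Z(x)=\{a\in C:\delta(x,a)\le\rho\,r(x)\}.$$
The point $x$ favours $Z(x)$. If all agents are at $x$, the output is contained in $Z(x)$. By Lemma 1(a), each $Z(x)$ is available in every induced rule.

We claim that no three of these sets are pairwise disjoint. Suppose that $Z(y_1),Z(y_2),Z(y_3)$ are. A distributed mechanism with one group induces an anonymous $q$-rule, which contradicts Theorem 2(b) for large $n$. This settles MoM.

For the other objectives, choose the groups so that the objective is the average cost. By Theorem 2(a), some agent blocks some $Z(y_j)$ with a ranking $R$. Place her at $p(R)$ and all others at $y_j$. By Lemma 1(b), the output is not contained in $Z(y_j)$.

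There are finitely many sites and rankings. So there are constants $\gamma>0$ and $\Gamma$, independent of $n$, such that the total cost is at least $(n-1)(\rho\,r(y_j)+\gamma)$ and the optimal total cost is at most $(n-1)r(y_j)+\Gamma$. Hence $(n-1)\gamma\le\rho\Gamma$, which fails for large $n$. This proves the claim.

We now select two balls greedily, as is usual in clustering [14, 19]. Fix $\varepsilon>0$. Choose $z_1$ with $r(z_1)\le\inf_X r+\varepsilon$. Among the points $x$ with $Z(x)\cap Z(z_1)=\emptyset$, choose $z_2$ with $r(z_2)$ within $\varepsilon$ of their infimum. If there are no such points, put $z_2=z_1$.

By the claim, every $x$ has an index $j$ with $Z(x)\cap Z(z_j)\ne\emptyset$ and $r(z_j)\le r(x)+\varepsilon$. If $\mathbf w_j$ is a best placement for $z_j$, then
$$c(x,\mathbf w_j)\le\rho\,r(x)+\rho\,r(z_j)+r(z_j)\le(2\rho+1)(r(x)+\varepsilon).$$
There are finitely many pairs of placements, so one pair works for arbitrarily small $\varepsilon$. Thus $\lambda\le2\rho+1$. ∎

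In terms of the number of candidates alone, the threshold is exact.

**Theorem 4.** *(a) If $m<3q$, then $\lambda\le3$ in every metric space. Hence a strategyproof distributed mechanism has distortion at most $13$ for all four objectives.*

*(b) Let $m\ge3q$ and $0<\varepsilon\le1$. There is a finite metric space with $m$ distinct candidates in which, for every $n$, every strategyproof mechanism has ratio at least $(2n-1)/(1+n\varepsilon)$ for the average cost of $n$ agents. A dictatorship achieves $2n-1$ in every metric space.*

*Proof.* (a) Label the copies in $A$. Let $\mathbf u$ be a placement of least diameter. Let $\mathbf v$ have least diameter among placements that share no candidate with $\mathbf u$, with $\mathbf v=\mathbf u$ if there is none.

A best placement $\mathbf o$ for a point $x$ has diameter at most $2r(x)$. If $\mathbf o$ shares a candidate with $\mathbf u$, then $c(x,\mathbf u)\le r(x)+\operatorname{diam}\mathbf u\le3r(x)$. Otherwise $\operatorname{diam}\mathbf v\le\operatorname{diam}\mathbf o$, and $\mathbf o$ shares a candidate with $\mathbf v$ because $m<3q$. Then $c(x,\mathbf v)\le3r(x)$.

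(b) Split the candidates into three clusters of size at least $q$. Distances are $\varepsilon$ within a cluster and $2$ between clusters. For each ranking $R$, add a point $p(R)$ at distance $1+\varepsilon j/m$ from the $j$-th candidate of $R$. The added points are at distance $2$ from each other. This is a metric: all distances other than those within a cluster lie in $[1,2]$, and the distances from any point to two members of a cluster differ by at most $\varepsilon$.

Suppose that all agents are at one candidate and the output leaves its cluster. Then the ratio is at least $2/\varepsilon$, which suffices. If this never happens, all three clusters are available, and some agent blocks one of them by Theorem 2(a). Move all other agents to a candidate of that cluster. By Lemma 1(b), the total cost is at least $2(n-1)+1$. The optimal total cost is at most $1+n\varepsilon$.

A dictatorship outputs a best placement for agent 1. By (1), every other agent $i$ pays at most $c(x_i,\mathbf o)+2c(x_1,\mathbf o)$. Summing gives the ratio $2n-1$. ∎

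## 4 Shared sites: distributed mechanisms

In this section and the next there are $\kappa\ge2$ sites, each with at least $q$ copies. Every nonempty set of at most $q$ sites is then the set of sites of some placement. Each agent *votes* for her nearest site, with ties broken in a fixed order. An agent in group $d$ has *weight* $1/(kn_d)$.

**Lemma 3.** *(a) Suppose that whether a site is used depends only on the set of agents voting for it, and that additional votes never remove it. Then the mechanism is strategyproof.*

*(b) If every site used receives votes of weight at least $\pi$, where $0<\pi\le\frac12$, then the AoA cost is at most $(2/\pi-1)\mathrm{OPT}$.*

*Proof.* (a) If only the agent's nearest site is used, she cannot improve. Otherwise her cost is her distance to the farthest of the other sites used. Her misreport cannot remove any of these.

(b) Let $o$ be a site of an optimal placement. Let $a$ be a used site farthest from $o$, at distance $\Delta$. Let $\Delta'$ be the largest distance from $o$ to another used site, or $0$ if there is none. A voter for a site $b$ is at distance at least $\delta(b,o)/2$ from $o$. Thus $\mathrm{OPT}\ge\pi(\Delta+\Delta')/2$.

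A voter $i$ for $a$ pays at most $\delta(x_i,o)+\Delta'$, and any other agent $i$ pays at most $\delta(x_i,o)+\Delta$. So the cost exceeds OPT by at most
$$\pi\Delta'+(1-\pi)\Delta\le(1-\pi)(\Delta+\Delta')\le\frac{2(1-\pi)}{\pi}\mathrm{OPT}.\qquad∎$$

**Two-Level Quota Mechanism** (for $\kappa\le q$)

- Step 1. Let $Y_d$ be the set of sites with at least $n_d/\kappa$ votes in group $d$. Represent the group by a fixed placement that uses exactly $Y_d$.
- Step 2. Let $Y$ be the set of sites that belong to at least $k/\kappa$ of the sets $Y_d$. Output a placement that uses exactly $Y$.

**Theorem 5.** *For $\kappa\le q$ and any metric space, the Two-Level Quota mechanism is distributed and strategyproof. Its distortion is at most $2\kappa^2-1$ for AoA, $2\kappa+1$ for MoA and AoM, and $3$ for MoM.*

*Proof.* The sets $Y_d$ and $Y$ are nonempty by averaging. Each site outside $Y$ belongs to fewer than $k/\kappa$ of the sets $Y_d$, so some $Y_d$ is contained in $Y$. The pooled representatives therefore contain at least $q$ entries in $Y$, including each site of $Y$. Hence the output can be drawn from them.

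Lemma 3 with $\pi=1/\kappa^2$ gives strategyproofness and the AoA bound. For the other objectives, take $o$, $a$ and $\Delta$ as in its proof. The objective value is at most $\mathrm{OPT}+\Delta$. In at least $k/\kappa$ groups, at least a $1/\kappa$ fraction of the members vote for $a$, and each of them is at distance at least $\Delta/2$ from $o$. So $\mathrm{OPT}\ge\Delta/(2\kappa)$ for MoA and AoM, and $\mathrm{OPT}\ge\Delta/2$ for MoM. ∎

One more site is too many. With $q+1$ sites in play, the quotas must add up almost exactly to the number of voters. We show that finitely many possible representatives cannot maintain this balance.

**Theorem 6.** *For all $\kappa>q\ge2$, there are $\kappa$ shared sites in the Euclidean plane on which every strategyproof distributed mechanism has infinite distortion for AoA and for AoM.*

*Proof.* Take the origin $z$ and $\kappa-1$ sites on an arc of the unit circle of angle less than $90^\circ$. Let $u_1,\dots,u_q$ be $q$ of the circle sites. For small $\eta>0$ and large $T$, each circle site $u$ has three associated points:

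- the *near point* $p_u=(\frac12+\eta)u$ favours $\{u\}$ and $\{u,z\}$;
- the *far point* $Tu$ favours $\{u\}$ and $C\setminus\{z\}$;
- the point $-\eta u$ favours $\{z\}$ and $C\setminus\{u\}$.

These statements follow from $\|tu-u'\|^2=t^2+1-2t\,u\cdot u'$ and $0<u\cdot u'<1$ for circle sites $u'\ne u$.

Suppose that the distortion is finite. A group whose members all favour $\{a\}$ has representatives $(a,\dots,a)$. To see this, consider the group alone, start with all its members at $a$, and apply Lemma 1(a). In particular, a singleton group can move between points that favour the same site without changing the output.

Call an instance *standard* if every agent is at $z$ or at a near point. For a standard instance $I$ and a circle site $u$, let $I^u$ be obtained by moving all agents not at $p_u$ to $z$.

**Claim 1.** *If the output of $I^u$ is not $\{z\}$, then the output of $I$ contains $u$. If the output of $I^u$ is $\{z\}$ for every $u$, then the output of $I$ is $\{z\}$.*

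For the first statement, move the agents at $z$ in $I^u$ to $-\eta u$. By Lemma 1, the output is contained in $\{u,z\}$ and is not $\{z\}$, so it contains $u$. The moved agents favour $C\setminus\{u\}$, so $u$ stays in the output whatever they report.

For the second statement, use induction on the number of occupied near points. The case of at most one is immediate. Suppose that $p_u$ and $p_{u'}$ are both occupied. Moving the agents at $p_u$ to $z$ gives output $\{z\}$ by induction. Moving them back shows that the output of $I$ is contained in $\{u,z\}$. It is likewise contained in $\{u',z\}$. This proves Claim 1.

**The instances.** Let $H$ be the number of placements and put $K=2qH$. Let $G(s,t)$ be a group of $H$ agents, with $s$ at $p_{u_1}$, $t$ at $p_{u_2}$ and the rest at $z$. We consider standard instances with $K$ copies of one group $G(s,t)$ and $L$ singleton groups.

Choose $L$ so large that, for all $s,t$, the output is $\{a\}$ whenever all singletons favour $\{a\}$. This is possible. With all singletons at $a$, the optimum is at most $2K/(K+L)$, while any other output costs at least $\gamma L/(K+L)$. Here $\gamma$ is the least distance between two sites.

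Define the following thresholds.

- With the groups $G(s,0)$, put some singletons at $p_{u_1}$ and the rest at $z$. Let $f(s)$ be the least number at $p_{u_1}$ for which the output is not $\{z\}$.
- Define $g(t)$ in the same way from $G(0,t)$ and $p_{u_2}$.
- For $3\le j\le q$, define $\tau_j$ in the same way from $G(0,0)$ and $p_{u_j}$.
- With the groups $G(s,t)$, let $h(s,t)$ be the least number of singletons at $z$ for which $z$ is used.

By Lemma 1, the output is also different from $\{z\}$ above each of the first three kinds of threshold, and $f$ is nonincreasing.

The last threshold does not depend on which near points the other singletons occupy. Indeed, they can move to their far points without changing the output. There they favour $C\setminus\{z\}$, so if $z$ is used, it is used whatever they report. Thus $z$ is used exactly when at least $h(s,t)$ singletons are at $z$. All thresholds lie in $\{1,\dots,L\}$ by the choice of $L$.

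**Claim 2.** $L+1\le f(s)+g(t)+\sum_{j\ge3}\tau_j+h(s,t)\le L+q$.

If the sum is at most $L$, we can meet all $q+1$ thresholds at once. By Claim 1 the output then uses $q+1$ sites, which is impossible. If the sum is at least $L+q+1$, we can distribute the $L$ singletons so that no threshold is met. Then $z$ is not used, although the output is $\{z\}$ by Claim 1. This proves Claim 2.

**Claim 3.** $h(s+1,0)=h(s,1)$ *for* $0\le s<H$.

Use the groups $G(s,1)$, with $h(s,1)-1$ singletons at $z$ and the rest at $p_{u_1}$. If all singletons were at $z$, the output would be $\{z\}$. So the actual output is contained in $\{u_1,z\}$. It omits $z$ and therefore equals $\{u_1\}$.

In each of the $K$ groups, move the agent at $p_{u_2}$ to $p_{u_1}$. The output remains $\{u_1\}$, so $h(s+1,0)\ge h(s,1)$. For the reverse inequality, start from $G(s+1,0)$, put the singletons that are not at $z$ at $p_{u_2}$, and move one agent per group from $p_{u_1}$ to $p_{u_2}$. This proves Claim 3.

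**The contradiction.** Comparing $(s+1,0)$ with $(s,1)$, Claims 2 and 3 give
$$\bigl|\,[f(s)-f(s+1)]-[g(0)-g(1)]\,\bigr|\le q-1\qquad(0\le s<H).\tag{3}$$
Two of the $H+1$ groups $G(s,0)$ have the same representatives, and hence the same value of $f$. Since $f$ is monotone, one difference $f(s)-f(s+1)$ is zero. By (3), all these differences are at most $2(q-1)$. Therefore $f(0)-f(H)\le2(q-1)H<K$.

On the other hand, $G(H,0)$ has the same representatives as a singleton at $p_{u_1}$, and $G(0,0)$ the same as a singleton at $z$. Consider $K+L$ singleton groups at $p_{u_1}$ or $z$, and let $\theta$ be the least number at $p_{u_1}$ for which the output is not $\{z\}$. Then $f(0)=\theta$. Since $f(H)\ge1$, also $f(H)=\theta-K$. Thus $f(0)-f(H)=K$, a contradiction. ∎

*Remark 2.* Without strategyproofness, each group can send $q$ copies of its plurality winner, and Step 2 can choose the most frequent winner. By Lemma 3(b), this has AoA distortion at most $2\kappa^2-1$ for every $\kappa$ and $q$.

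## 5 Shared sites: general mechanisms

A mechanism that sees all votes can handle $q+1$ sites.

**Quota Mechanism** (for $\kappa\le q+1$). Fix a site $z$. Use $z$ if its votes have weight at least $1/\kappa$. Use any other site if its votes have weight more than $1/\kappa$.

**Theorem 7.** *For $2\le\kappa\le q+1$ and any metric space, the Quota mechanism is strategyproof and has AoA distortion at most $2\kappa-1$.*

*Proof.* The weights sum to $1$, so at least one site and at most $\kappa-1\le q$ sites are used. Apply Lemma 3 with $\pi=1/\kappa$. ∎

For two facilities and three sites, the bound is $5$. By Theorem 4(b), splitting each site into two points at distance $\varepsilon$ can raise the optimal distortion to at least $2/\varepsilon$. So the distinctness assumption in Theorem 3 cannot be dropped.

The next theorem, proved in the appendix, shows that the bound $2\kappa-1$ is tight. It also limits the number of sites that any mechanism can handle.

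**Theorem 8.** *Consider general strategyproof mechanisms and $\kappa\ge2$ shared sites, under AoA, MoA or AoM.*

*(a) For every $q$ and $0<\varepsilon\le1$, there is a metric space in which the distortion is at least $(2\kappa-1)/(1+\varepsilon)$.*

*(b) If the sites are rich and $\kappa\ge(q+1)(q+2)$, the distortion is infinite.*

## 6 Conclusions and Future Work

On every rich set of distinct candidates, a vote between two placements is nearly optimal among deterministic strategyproof distributed mechanisms. With shared sites and $q\ge2$, such mechanisms can guarantee finite AoA or AoM distortion exactly when there are at most $q$ sites.

Three questions remain open. First, the bounds in Theorems 1 and 3 differ by a factor of $2$. Second, for general mechanisms with shared sites we have not determined whether finite distortion can be guaranteed when $q+2\le\kappa<(q+1)(q+2)$ and $q\ge2$. Third, large candidate sets in a fixed Euclidean dimension are not rich, and their individual optimal distortion is not covered by our results.

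## References

1. Anshelevich, E., Filos-Ratsikas, A., Voudouris, A.A.: The distortion of distributed metric social choice. Artif. Intell. 308 (2022)
2. Arrow, K.J.: Social Choice and Individual Values, 2nd edn. Wiley (1963)
3. Brandt, F., Bullinger, M., Lederer, P.: On the indecisiveness of Kelly-strategyproof social choice functions. J. Artif. Intell. Res. 73 (2022)
4. Caragiannis, I., Shah, N., Voudouris, A.A.: The metric distortion of multiwinner voting. Artif. Intell. 313 (2022)
5. Deligkas, A., Kanellopoulos, P., Voudouris, A.A.: Distributed agent-constrained truthful facility location. arXiv:2601.15258 (2026)
6. Duggan, J., Schwartz, T.: Strategic manipulability without resoluteness or shared beliefs: Gibbard–Satterthwaite generalized. Soc. Choice Welf. 17 (2000)
7. Feldman, M., Fiat, A., Golomb, I.: On voting and facility location. In: EC (2016)
8. Filos-Ratsikas, A., Kanellopoulos, P., Voudouris, A.A., Zhang, R.: The distortion of distributed facility location. Artif. Intell. 328 (2024)
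9. Filos-Ratsikas, A., Micha, E., Voudouris, A.A.: The distortion of distributed voting. Artif. Intell. 286 (2020)
10. Filos-Ratsikas, A., Voudouris, A.A.: Approximate mechanism design for distributed facility location. In: SAGT (2021)
11. Gärdenfors, P.: Manipulation of social choice functions. J. Econ. Theory 13 (1976)
12. Gibbard, A.: Manipulation of voting schemes: a general result. Econometrica 41 (1973)
13. Gruszecki, Y., Anshelevich, E.: Strategyproof facility location and committee selection with mixed max and sum agent types. arXiv:2606.26074 (2026)
14. Hochbaum, D.S., Shmoys, D.B.: A best possible heuristic for the k-center problem. Math. Oper. Res. 10 (1985)
15. Ianovski, E., Wilson, M.C.: Manipulability of consular election rules. arXiv:1611.07102 (2016)
16. Kanellopoulos, P., Voudouris, A.A.: Truthful two-facility location with candidate locations in metric spaces. arXiv:2610.18006 (2026)
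17. Lotfi, M., Voudouris, A.A.: On truthful constrained heterogeneous facility location with max-variant cost. Oper. Res. Lett. 52 (2024)
18. Özyurt, S., Sanver, M.R.: Strategy-proof resolute social choice correspondences. Soc. Choice Welf. 30 (2008)
19. Plesník, J.: A heuristic for the p-center problem in graphs. Discrete Appl. Math. 17 (1987)
20. Procaccia, A.D., Tennenholtz, M.: Approximate mechanism design without money. ACM Trans. Econ. Comput. 1(4) (2013)
21. Satterthwaite, M.A.: Strategy-proofness and Arrow's conditions. J. Econ. Theory 10 (1975)
22. Schummer, J., Vohra, R.V.: Strategy-proof location on a network. J. Econ. Theory 104 (2002)
23. Xu, X., Liu, W., Fang, Q.: Constrained distributed heterogeneous two-facility location problems with max-variant cost. arXiv:2508.08045 (2025)
24. Xu, X., Liu, W., Fang, Q., Voudouris, A.A.: Constrained distributed heterogeneous two-facility location problems with max-variant cost. arXiv:2607.02314 (2026)
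25. Zhao, Q., Liu, W., Nong, Q., Fang, Q.: Constrained heterogeneous facility location games with max-variant cost. J. Comb. Optim. 45 (2023)

## Appendix

### Proof of Theorem 2(b)

Put $s_0=1$ and $s_{j+1}=qs_j+1$. Suppose that $n\ge(q+1)s_{q+1}$ and that the rule is anonymous.

Let $\Phi_s$ be the set of sites that can be forced by at most $s$ agents. For $s\le s_{q+1}$ we have $|\Phi_s|\le q$, since otherwise disjoint coalitions could force $q+1$ sites at once. The $q+2$ sets $\Phi_{s_0},\dots,\Phi_{s_{q+1}}$ are nested, so two consecutive ones are equal. Write this set as $\Phi=\Phi_s=\Phi_{qs+1}$.

Choose a coalition $S$ of $qs$ agents, with rankings that force all sites of $\Phi$ simultaneously. By Lemma 2, no coalition of at most $qs+1$ agents blocks an available set that contains $\Phi$.

**Case 1:** $|\Phi|<q$. Fix the rankings of $S$, and restrict the other agents to rankings that begin with $\Phi$ in a fixed order. Deleting $\Phi$ from each output gives a $(q-|\Phi|)$-rule on $C\setminus\Phi$.

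Neither $S$ nor $S$ with one more agent blocks $Z_j\cup\Phi$. Hence the three disjoint sets $Z_j\setminus\Phi$ are available in the new rule, and no single agent blocks any of them. This contradicts part (a).

**Case 2:** $|\Phi|=q$. The rankings of $S$ make the output equal to $\Phi$. Put $Z=Z_1\cup(Z_2\cap\Phi)$, which is available. Let the agents outside $S$ report $\langle Z,Z_2\rangle$, and then change $S$ to $\langle Z_2,\Phi\rangle$. By Lemma 1(a), the output $Y$ satisfies $Y\subseteq Z_2\cup\Phi$.

Moreover, $Z_2$ is available, $S$ favours $Z_2$, and the others favour $Z_1\cup Z_2$. So $Y\subseteq Z_1\cup Z_2$, and therefore $Y\setminus Z\subseteq Z_2\setminus\Phi$. If $Y\setminus Z$ were nonempty, Lemma 2 would let $S$ force a site outside $\Phi$.

Thus $Y\subseteq Z\cap(Z_2\cup\Phi)\subseteq\Phi$. As both sets have $q$ elements, $\Phi=Y\subseteq Z_1\cup Z_2$. By symmetry, $\Phi$ is also contained in $Z_1\cup Z_3$ and in $Z_2\cup Z_3$. These three unions have empty intersection, a contradiction. ∎

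### Proof of Theorem 8

Choose the groups so that the objective is the average cost, and assume finite distortion. If all agents are at one site, only that site is used. So every single site is available in the induced rule.

Say that a coalition *hits* a set $B$ if it has rankings that make the output meet $B$ whatever the others report. Both parts use a Condorcet cycle.

**Claim.** *Let $B=\{b_1,\dots,b_\ell\}\subseteq C$ with $\ell\ge2$, and take indices modulo $\ell$. For every partition $T_1,\dots,T_\ell$ of the agents, with empty parts allowed, some $T_j$ hits $B\setminus\{b_{j-1}\}$.*

Let each $T_h$ rank $b_h,b_{h+1},\dots,b_{h-1}$ first, in this order. All agents favour $B$, so the output contains some $b_j$. Fix the rankings of $T_j$.

Each other part $T_h$ favours $\{b_h,\dots,b_{j-1}\}$. These sets are nested, contain $b_{j-1}$ and omit $b_j$. By Lemma 1(a), no reports of the agents outside $T_j$ can therefore produce the output $\{b_{j-1}\}$.

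Now let those agents rank $b_{j-1}$ first and $B\setminus\{b_{j-1}\}$ last. The set $\{b_{j-1}\}$ is available and $T_j$ favours $B$, so the output is contained in $B$. It thus meets $B\setminus\{b_{j-1}\}$. By Lemma 1(b), it does so whatever the agents outside $T_j$ report. This proves the claim.

**Part (a).** Put the sites at mutual distance $2$. Add a point $p(R)$ at distance $1+\varepsilon j/\kappa$ from the $j$-th site of each ranking $R$, and put the added points at mutual distance $2$. All distances lie in $[1,2]$, so this is a metric.

Apply the claim with $B=C$ and $\kappa$ agents, one in each part. One agent, located at some $p(R)$, prevents the output $\{b\}$ for some site $b$. By Lemma 1(b), this remains true when all others are at $b$. The total cost is then at least $2(\kappa-1)+1$, and the optimal total cost is at most $1+\varepsilon$.

**Part (b).** Take $q+1$ disjoint sets of $q+2$ sites each, and call them *cells*. We show that, for every $n$, some coalition of at most $q$ agents hits a cell. Suppose not.

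We construct disjoint coalitions $W_1,\dots,W_{q+1}$ and distinct cells $B_1,\dots,B_{q+1}$ with two properties: $W_h$ hits $B_h$, and no proper subset of $W_h$ hits a cell other than $B_1,\dots,B_{h-1}$.

Suppose that $j\le q$ of them have been constructed. Choose an agent $i_h\in W_h$ for each $h\le j$. Partition the agents into the $j$ sets $W_h\setminus\{i_h\}$, the set $\{i_1,\dots,i_j\}$, and the set $U$ of remaining agents. Add empty parts to reach $q+2$ parts.

By the claim, one part hits a given unused cell. It is not any $W_h\setminus\{i_h\}$, by minimality, and it is not a part with at most $q$ agents. So it is $U$. Let $W_{j+1}$ be an inclusion-minimal subset of $U$ that hits an unused cell, and let $B_{j+1}$ be that cell.

When all $q+1$ coalitions use their rankings, the output meets $q+1$ disjoint cells. This is impossible with $q$ facilities.

Hence at most $q$ agents hit some cell. Place them at the corresponding points $p(R)$, and place all others at a site $b$ outside this cell. By Lemma 1(b), the output is not $\{b\}$. The total cost grows linearly in $n$, while the optimal total cost is bounded independently of $n$. So the distortion is infinite. ∎
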